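# Trading rounds for queries when learning product sets of fault triggers

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many queries, and how many rounds of parallel queries, are needed to identify a product set of fault-triggering inputs from one positive example. With $N$ fields, $q$ values per field and $k\ge1$ relevant fields, the algorithm of Vernaza et al. uses $O(kq\log N)$ queries in $\Theta(\log N)$ rounds. We give a deterministic algorithm, also requiring no knowledge of $k$, that uses an optimal $O(kq+k\log(N/k))$ queries in $O(\log k+\log\log N)$ rounds. Our main result assumes that the bound $k$ is known and that $qL\le k\le N/q^2$, where $L=\ln(eN/k)$. In this range we determine the deterministic query complexity for every number of rounds $r\ge2$, up to absolute constant factors. For example, two rounds need $\Theta(kqL)$ queries and three need $\Theta(k(L\sqrt q+q\log L))$. When $q=\Theta(L)$, the optimal order of queries takes $\Theta(\log L/\log\log L)$ rounds. All results assume an exact product set and a noiseless oracle, and the query designs are obtained by the probabilistic method.**

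## I. Introduction

A single failing input to a large software interface says little about which fields caused the failure. Vernaza, Guttendorf, Wagner and Koopman [1] proposed to model the failing inputs as a Cartesian product and to learn this set by running the system on chosen inputs. Their main theorem shows that Hierarchical Product Set Learning (HPSL) does so with at most $2k(2+\log_2N)q$ queries.

Each query is a run of a complex system, so two costs matter: the number of runs, and the number of successive batches in which they are made. Existing techniques reduce one cost or the other. Two-stage group testing [2], [3], applied to all values in parallel, needs two rounds but still pays the product $kqL$, where $L=\ln(eN/k)$. Adaptive group testing [4], [5], applied to one value after another, pays only the sum $O(k(q+L))$ but needs at least $q-1$ rounds. To our knowledge, the trade-off between these extremes has not been determined.

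Our approach is to keep a list of unresolved values for every field and to shrink all the lists together. As the lists shrink, the values that matter become easier to hit. A relevant field can obstruct the search only while a sizeable part of its list matters, so its total obstruction is a geometric sum.

We make three contributions.

First, we improve the main theorem of [1] in both costs. Without knowing $k$, our algorithm uses an optimal $O((k+1)q+k\log(N/k))$ queries in $O(\log k+\log\log N)$ rounds (Theorem 1).

Second, for known $k$ with $qL\le k\le N/q^2$, we prove matching upper and lower bounds for deterministic algorithms with any number $r\ge2$ of rounds (Theorems 2 and 3). The answer is $\Theta(kT_r)$, where $T_r$ solves an explicit problem about $r$ real numbers. The constants do not depend on $r$.

Third, we evaluate this answer (Section VI). In the same range, the number of rounds necessary and sufficient for $O(k(q+L))$ queries is of order
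$$R=\log^*q+\frac{\ln q}{\ln(2+\ln q+q/L)}.$$
Two rounds suffice for binary fields [2], but no constant number suffices as $q$ grows.

## II. Method

Inputs lie in $\mathcal X^N$, where $|\mathcal X|=q\ge2$. We write $m=q-1$. The target is an unknown set $\tau=\prod_f\tau_f$, and a seed $s\in\tau$ is given. Field $f$ is *relevant* if $\tau_f\ne\mathcal X$. A query $u$ is *accepted* if $u\in\tau$ and *rejected* otherwise.

The pair $(f,x)$ is *forbidden* if $x\notin\tau_f$, and $u$ *contains* this pair if $u_f=x$. Thus a query is rejected exactly when it contains a forbidden pair. Fields not mentioned in the description of a query take their seed values.

The queries of one *round* may depend only on answers from earlier rounds. For $1\le k\le N$, let $Q_r$ be the least worst-case number of queries with which a deterministic $r$-round algorithm identifies every target having at most $k$ relevant fields. We put $L=\ln(eN/k)$. Logarithms written $\log$ are to base two.

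### A. Lists and blocks

Each field starts with a *list* of its $m$ non-seed values. A value is deleted only after appearing in that field in an accepted query, so forbidden values are never deleted. A field may be *retired*, which freezes its list. It is *active* if it is not retired and its list is nonempty.

Both algorithms end with a *final round* that queries each remaining listed pair alone. Their output is therefore exact, and only their cost needs analysis.

A *block* of *scale* $\kappa$ and *weight* $S$ consists of $\kappa S$ queries. An active field with list size $\ell\le S$ makes $d=\lfloor S/\ell\rfloor$ copies of each listed value. It places these copies in distinct queries by a uniformly random injection, independently of the other fields. The block *passes* if at most half of its queries are rejected. Its *mass* is
$$\mu=\sum_{f\text{ active}}\frac{\text{number of forbidden values in the list of }f}{\text{size of the list of }f}\le k.$$
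The algorithms do not know the mass. They adjust the scale to follow it.

### B. Learning without knowledge of $k$

Let $S(\kappa)=\lceil12(m+\ln(1+eN/\kappa))\rceil$ and $n_*=1+\lceil\log\log(2N)\rceil$.

**Algorithm 1.** Set $\kappa=1$. Perform at most $n_*$ of the following stages, and then the final round.

1. *Scan.* For each list position, ask the query that gives every active field its value in that position, if it has one. If none is rejected, empty all active lists and go to the final round.
2. Choose a rejected scan query and *mark* its non-seed values.
3. In one round, ask two blocks of scale $\kappa$ and weight $S(\kappa)$. One uses the active lists. The other uses the marked values as lists of size one. If either fails, double $\kappa$ and repeat this step.
4. Update the lists using the two passing blocks. Retire each active field that keeps its marked value or more than half of its list. Set $\kappa\leftarrow\max(1,\kappa/2)$.

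### C. Learning in a prescribed number of rounds

Fix $r\ge2$ and put $h=r-1$. A *schedule* is a real sequence
$$m=a_0\ge a_1\ge\dots\ge a_h\ge1.$$
Given a budget $T>0$, step $j$ is *free* if $a_j\le a_{j-1}e^{-T/a_{j-1}}$. Otherwise it is *paid*, at price $\lambda_j=Ta_j/a_{j-1}$. Call $T$ *insufficient* if some schedule has total price at most $L$. Define
$$T_r=\max\bigl\{m+L,\ \sup\{T:T\text{ is insufficient}\}\bigr\}.$$

Informally, $a_j$ is the list size that an adversary preserves after round $j$ against $kT$ queries. Paying $\lambda$ reduces by a factor of about $e^\lambda$ the number of fields in which it can do so. It can afford a total factor of about $N/k$.

We will see that we may assume $4^{h-1}\le m$. Let $S$ be the least power of four with $S\ge2^{15}T_r$. Let $\kappa_*$ be the least power of two with $\kappa_*\ge2k$.

**Algorithm 2.** Set $\kappa_1=\kappa_*$. For $j=1,\dots,h$, do the following, and then perform the final round.

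1. In one round, ask a block of scale $2^i\kappa_j$ and weight $4^{-i}S$ for every integer $i\ge0$ with $2^i\kappa_j\le\kappa_*$.
2. Let $i_j$ be the least index of a passing block. Update the lists using this block only.
3. If $i_j\le1$, call the round *regular*, and retire every active field that keeps more than $1/256$ of its list.
4. Set $\kappa_{j+1}=\max(1,2^{i_j-1}\kappa_j)$.

## III. Discussion

*1) Why the number of values affects adaptivity:* A field that forbids most values spoils almost every query that changes it. A field that forbids one value is detected only by queries that choose that value. The first kind can hide the second, and this can recur at several densities. Binary fields have only one possible density.

*2) Why Algorithm 2 follows fields across rounds:* Requiring every round to shrink almost all lists by a large factor would be wasteful. We instead allow a field to shrink slowly, and bound the probability that it does so often enough to survive. Together with the changing scale, this keeps the constants independent of $r$.

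*3) Derandomization:* The proofs show that suitable injections exist, and fixing them gives deterministic algorithms. We do not construct them efficiently. If Algorithm 2 draws them at random, it is always correct, and with high probability it meets its query bound on all targets simultaneously.

*4) Limitations:* The constants are large and unoptimized, so we claim no gain at the input sizes tested in [1]. The upper bounds hold for all $N$, $k$ and $q$. The matching lower bound concerns deterministic algorithms with $qL\le k\le N/q^2$. This includes $k=\lfloor N^\theta\rfloor$ for fixed $0<\theta<1$, $q=N^{o(1)}$ and large $N$.

## IV. Analysis

We begin with two lemmas, on blocks and on $T_r$.

*Lemma 1:* (a) A block passes whenever $\kappa\ge2\mu$.

(b) Fix any passing pattern of answers, whether or not a target produces it. Let $Y_f$ be the size of the list of $f$ after updating by this pattern. Over the random injections, the $Y_f$ are independent. For a field with $\ell$ listed values and $d$ copies of each,
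$$\Pr(Y_f\ge y)\le\binom{\ell}{y}2^{-dy},\qquad \mathbb E\,e^{Y_f}\le\exp(2\ell\,2^{-d}).$$

*Proof:* There are at most $\mu S$ copies of forbidden values, so at most $\mu S$ queries are rejected. This gives (a).

For (b), $y$ specified values all remain only if their $dy$ copies land in rejected queries. This has probability at most $2^{-dy}$, and a union bound gives the first inequality. Expanding $e^{Y_f}=(1+(e-1))^{Y_f}$ over subsets of the remaining values gives $\mathbb E\,e^{Y_f}\le(1+(e-1)2^{-d})^\ell$, which gives the second. ∎

*Lemma 2:* (a) For every $r$, $Q_r\ge k(m+L)/3$.

(b) We have $Lm^{1/h}/h\le T_r\le\max\{m+L,\ m\ln m,\ Lm^{1/h}/h\}$.

(c) Let $K\ge1$ and $T\ge K(m+L)$. In a schedule of price at most $L$, every ratio $a_j/a_{j-1}$ is at most $1/K$. Hence $T_r\le K(m+L)$ if $K^h>m$.

*Proof:* There are at least $\binom Nk$ targets, and at least $2^{mk}$. Thus $Q_r\ge k\max\{m,\log(N/k)\}$, which gives (a).

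The schedule $a_j=m^{1-j/h}$ has price at most $hTm^{-1/h}$. If $T>m\ln m$, no step of any schedule is free, since a free step would give $a_j\le me^{-T/m}<1$. The AM–GM inequality then bounds the price below by $hTm^{-1/h}$. This proves (b).

For (c), a free ratio is at most $e^{-T/m}\le1/K$, and a paid ratio is at most $L/T\le1/K$. ∎

Our first theorem improves Theorem 2 of [1] under the same assumptions. Its query count is optimal up to a constant factor by Lemma 2(a).

*Theorem 1:* With suitable fixed injections, Algorithm 1 identifies every product set containing the seed. If the set has $k$ relevant fields, it uses
$$O\bigl((k+1)q+k\log(N/k)\bigr)\text{ queries in }O\bigl(\log(k+2)+\min\{\log q,\log\log(4N)\}\bigr)\text{ rounds}.$$
Here $k\log(N/k)=0$ when $k=0$.

*Proof:* If $k=0$, the first scan finishes the task with $m$ queries. Assume $k\ge1$.

*Choice of injections.* For each block, with $S=S(\kappa)$, we choose injections such that every passing pattern satisfies:

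- (A) Fewer than $16\kappa$ fields keep more than half of their lists.
- (B) If all lists in the block have size at most $m/\log(2N)$, their total size afterwards is at most $2\kappa S$.

Fix a pattern. Since $d\ell\ge S-\ell$ and $S\ge6\ell$, a given field keeps more than half of its list with probability at most $2^{\ell-d\ell/2}\le2^{-S/4}$. Thus (A) fails with probability at most
$$\binom N{16\kappa}2^{-4\kappa S}\le e^{4\kappa S/3}2^{-4\kappa S}\le2^{-2\kappa S}.$$
Under the hypothesis of (B), every field has $d\ge\log(2N)$, so $\mathbb E\exp(\sum_fY_f)\le e^m$. Hence (B) fails with probability at most $e^{m-2\kappa S}$. There are at most $2^{\kappa S}$ patterns and $S\ge12m$, so the total failure probability is below one.

*Number of stages.* Let $p$ stages reach step 2. Each marks a forbidden value and therefore retires a relevant field. Active lists have size at most $m2^{-(n-1)}$ at the start of stage $n$. It follows that
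$$p\le\min\{k,\ 1+\log m,\ n_*\}.$$

*Sum of the scales.* Let $\sigma_n$ be the passing scale in stage $n$, with $\sigma_0=0$. Let $\mu_n$ be the larger of the two masses in that stage.

A relevant field contributes at most one to the mass of the lists, and its contribution at least doubles between stages while it is active. It contributes to the mass of the marked values at most once. Therefore $\sum_n\mu_n\le3k$.

If stage $n$ doubles the scale, Lemma 1(a) gives $\sigma_n<4\mu_n$. Otherwise $\sigma_n=\max(1,\sigma_{n-1}/2)$. Thus $\sigma_n\le4k$ and $\sigma_n\le1+\sigma_{n-1}/2+4\mu_n$. Summing gives $\sum_n\sigma_n\le26k$.

*Rounds.* The scale is halved at most once per stage and never exceeds $4k$. So there are at most $p+\log(4k)$ doublings, and at most $3p+\log(4k)+2$ rounds.

*Queries.* The scans use at most $2m$ queries. Summing over its doublings, stage $n$ uses $O(\sigma_nS(\sigma_n))$ block queries. The function $x\ln(1+eN/x)$ is increasing and concave, so
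$$\sum_n\sigma_n\ln(1+eN/\sigma_n)\le26k\ln(1+pN/k)\le26k(L+\ln p).$$
Since $\ln p\le m$, all blocks together use $O(k(m+L))$ queries.

By (A), at most $32\sum_n\sigma_n=O(k)$ fields retire, and they cost $O(km)$ queries in the final round. Active fields reach the final round only if stage $n_*$ was completed. In that case (B) bounds their cost by $2\sigma_pS(\sigma_p)=O(k(m+L))$. ∎

We next bound the cost of a prescribed number of rounds.

*Theorem 2:* There is an absolute constant $C$ such that, for all $q\ge2$, $1\le k\le N$ and $r\ge2$,
$$Q_r\le C(k+\log q)\,T_r.$$

*Proof:* If $4^{h-1}>m$, use only $h'=1+\lfloor\log_4m\rfloor$ rounds before the final one. Lemma 2(c) gives $T_{h'+1}\le4(m+L)\le4T_r$. We may therefore assume $4^{h-1}\le m$.

Put $T=2T_r$. Then $T$ is not insufficient, $T\ge m+L$, and $S\ge2^{14}T$.

*Step 1: the blocks are well defined.* The block of scale $\kappa_*$ passes by Lemma 1(a). Since $\kappa_{j+1}\ge2^{i_j-1}\kappa_j$ and $2^{i_n}\kappa_n\le\kappa_*$,
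$$i_1+\dots+i_n\le n-1.\tag{1}$$
Thus at least half of the first $n$ rounds are regular, and active lists then have size at most $m16^{-n}$.

Also $\kappa_j\ge2^{-(j-1)}\kappa_*$, so every weight $w$ in round $j$ is an integer of size at least $4^{-(j-1)}S$. For each active list size $\ell$ in that round,
$$w/\ell\ge4^{j-1}S/m\ge2^{14}\,4^{j-1}.\tag{2}$$
Both (1) and (2) hold for any sequence of answers with a passing block in each round.

*Step 2: the first $h$ rounds are cheap.* Round $j$ uses at most $2\kappa_jS$ queries. Let $\mu_j$ be its mass.

While a relevant field is active, its contribution to the mass never decreases and is at most one. It grows by a factor of at least 256 whenever the field stays active through a regular round. Hence $\sum_{j\text{ regular}}\mu_j\le2k$. After an irregular round, $\mu_{j+1}\ge\mu_j$, because no field retires.

If $i_j\ge1$, the block of scale $\kappa_{j+1}$ failed, so $\kappa_{j+1}<2\mu_j$. If $i_j=0$, then $\kappa_{j+1}\le1+\kappa_j/2$. A regular round $j>1$ therefore satisfies
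$$\kappa_j\le\begin{cases}2\mu_j&\text{if round }j-1\text{ is irregular},\\1+\kappa_{j-1}/2+2\mu_{j-1}&\text{if round }j-1\text{ is regular}.\end{cases}$$
Write $A=\sum_{j\text{ regular}}\kappa_j$. Since $\kappa_1<4k$, we obtain $A\le4k+h+A/2+8k$, so $A\le24k+2h$.

The scale at least doubles after each irregular round. Thus the sum of $\kappa_j$ over a maximal run of irregular rounds is at most the next value of $\kappa$. That value belongs to a regular round or is $\kappa_{h+1}\le\kappa_*$. Consequently $\sum_j\kappa_j\le2A+4k\le52(k+h)$.

For every target and every choice of injections, the first $h$ rounds thus use at most
$$t_0=104(k+h)S$$
queries.

*Step 3: one field under a fixed transcript.* Call a string of answers to the first $h$ rounds a *transcript* if it has length at most $t_0$ and each round has a passing block. The length of each round is determined by earlier answers. So transcripts form a prefix-free family, and there are at most $2^{t_0}$ of them.

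For every field and every block that might be asked, draw in advance an independent random ordering of the block's queries. This ordering determines the injection. Fix a transcript and feed it to the algorithm, ignoring the target. All scales and indices $i_j$ are now fixed, and the fields evolve independently.

Consider one field. Let $\ell_j$ be its list size after round $j$, and put $Y=\ell_h$. If it is active in round $j$, write $w_j=4^{-i_j}S$ and $z_j=w_j/\ell_{j-1}$. Call the round *slow* for this field if $\ell_j>\ell_{j-1}e^{-z_j/4}$. Define $X_j=z_j\ell_j/6$ in a slow round and $X_j=0$ in all other rounds. Let $X=\sum_jX_j$.

For an integer $y>\ell_{j-1}e^{-z_j/4}$, Lemma 1(b) and (2) give
$$\Pr(\ell_j=y\mid\text{past})\le\bigl(2e\cdot e^{z_j/4}2^{-z_j}\bigr)^y\le e^{-z_jy/3}.$$
Hence $\mathbb E[e^{X_j}\mid\text{past}]\le1+\sum_{y\ge1}e^{-z_jy/6}\le1+2^{-j}$. It follows that $\mathbb E\,e^X\le e$.

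We claim that
$$Y\ge1\quad\Longrightarrow\quad X\ge L+Y.\tag{3}$$

Suppose first that the field retires in round $j$. Then $\ell_j>\ell_{j-1}/256$ and $w_j\ge S/4$. The round is slow, and $X_j\ge S/6144\ge m+L$. This proves (3) in this case.

Now suppose that the field never retires, that $Y\ge1$, and that $X<2L$. We construct a schedule showing that $T$ is insufficient. Put
$$\gamma_j=\frac{w_j}{12T},\qquad\Gamma_j=\gamma_1\cdots\gamma_j,\qquad a_j=\Gamma_j\ell_j,$$
with $\Gamma_0=1$. Since $S/(12T)\ge4$, inequality (1) gives $\Gamma_j\ge1$. Thus $a_0=m$ and every $a_j\ge1$.

In a slow round, $Ta_j/a_{j-1}=X_j/2<L\le T$. So the step is decreasing and has price at most $X_j/2$.

In any other round, we use
$$z_j=\frac{12T\Gamma_j}{a_{j-1}}\ge\frac{12T}{a_{j-1}},\qquad z_j\ge\frac Sm\ge\frac ST\ge12\gamma_j.$$
These give
$$\frac{a_j}{a_{j-1}}\le\frac{z_j}{12}e^{-z_j/4}\le e^{-z_j/6}\le e^{-T/a_{j-1}},$$
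so the step is free. The total price is at most $X/2<L$, a contradiction.

Therefore $X\ge2L$. In particular some round is slow, and in it $X_j\ge2\ell_j\ge2Y$ by (2). Averaging $X\ge2L$ and $X\ge2Y$ proves (3).

*Step 4: the final round is cheap.* By (3),
$$\mathbb E\,e^Y\le1+e^{-L}\,\mathbb E\,e^X\le1+k/N.$$
By independence, the number $Z$ of pairs left in all lists satisfies $\mathbb E\,e^Z\le e^k$. The probability that $Z>2t_0$ for some transcript is at most
$$2^{t_0}e^{k-2t_0}\le e^{-t_0}.$$
Fix orderings for which this does not happen. By Step 2, every actual run produces a transcript. It therefore uses at most $3t_0=O((k+\log q)T_r)$ queries. ∎

Finally, we show that the same quantity is a lower bound. Each adversary round adapts the correlation argument of Mézard and Toninelli [6]. We use Harris's inequality [7]: under a product measure on $\{0,1\}^n$, the probability of an intersection of increasing events is at least the product of their probabilities.

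*Theorem 3:* There is an absolute constant $c>0$ such that $Q_r\ge ckT_r$ whenever $r\ge2$ and
$$qL\le k\le N/q^2.\tag{4}$$
Consequently, under (4), $Q_r=\Theta(kT_r)$ with absolute constants.

*Proof:* The last assertion follows from the first and Theorem 2, since $k\ge q$.

Condition (4) gives $L\ge1+2\ln q$. Lemma 2(b) then gives $T_r\le qL\le k$.

Let $K=4096$. If $T_r\le K(m+L)$, apply Lemma 2(a). Otherwise choose an insufficient budget $T>\max\{T_r/2,K(m+L)\}$ and a schedule of price at most $L$. By Lemma 2(c), each ratio $\rho_j=a_j/a_{j-1}$ is at most $1/K$. Hence $K^h\le m$ and $L>17$.

Suppose that an $r$-round algorithm always succeeds with at most $t=kT/480$ queries. We derive a contradiction.

*The adversary.* It keeps a set of *committed* forbidden pairs, and rejects exactly the queries containing one of them. It also keeps a *pool* of fields with no committed pairs.

After round $j$, the pool has $n_j$ fields. Each has a list of $b_j=\lceil a_j\rceil$ non-seed values that have never appeared in that field in an accepted query. Committing any of these pairs preserves all earlier answers. Initially all $N$ fields are in the pool.

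Define
$$\pi_j=\begin{cases}e^{-\lambda_j/10}&\text{if step }j\text{ is paid},\\\rho_j^{1/20}/2&\text{if step }j\text{ is free}.\end{cases}$$
Since $\ln m\le L/2$ and $8^h\le m^{1/4}$,
$$\prod_{j=1}^h\frac{\pi_j}4\ge8^{-h}e^{-L/10}m^{-1/20}\ge e^{-L/4}.\tag{5}$$

If round $j$ has $t_j$ queries, put $\kappa_j=\frac k{12}\left(\frac{t_j}t+\frac1h\right)$. We will commit pairs in at most $3\kappa_j$ new fields and maintain
$$n_j\ge n_{j-1}\pi_j/4-3\kappa_j.\tag{6}$$

These properties keep the construction valid. Inductively, the pairs committed before round $j$ define a legal target consistent with all answers, so $t_1+\dots+t_j\le t$. Hence $\sum_{i\le j}3\kappa_i\le k/2$. Moreover, $N=ke^{L-1}$, $e^{(L-1)/2}\ge q$ and $e^{L/4-1/2}\ge L$. So (5) and (6) give
$$n_j\ge Ne^{-L/4}-k/2\ge kqL/2>\max\{t,k\}.\tag{7}$$

*One round.* Write $n=n_{j-1}$, $b=b_{j-1}$ and $p=\kappa_j/n\le1$. Choose a set $J$ by including each pool field independently with probability $p$.

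Call a query *blocked* if it contains a listed pair of a field in $J$. Call a listed pair *hidden* if every query of this round containing it is blocked.

A query $u$ containing $w(u)\ge1$ listed pairs is blocked with probability at least $1-e^{-pw(u)}$. Put $c(u)=-\ln(1-e^{-pw(u)})$. For $y>0$ we have $-\ln(1-e^{-y})\le1/(e^y-1)\le1/y$. Thus $w(u)c(u)\le1/p$.

For a listed pair, let $c(f,x)$ be the sum of $c(u)$ over the queries containing it. Then
$$\sum_{f,x}c(f,x)\le t_j/p\le12nt/k.$$
At least $n/2$ pool fields therefore satisfy
$$\sum_xc(f,x)\le24t/k=T/20.$$
Fix such a field. By Harris's inequality, any set $V$ of its listed values is entirely hidden with probability at least $\exp(-\sum_{x\in V}c(f,x))$. We show that it has at least $b_j$ hidden values with probability at least $\pi_j$.

If step $j$ is paid, take the $b_j$ values with the smallest $c(f,x)$. Since $b_j\le2a_j$ and $b\ge a_{j-1}$, their sum is at most $(T/20)b_j/b\le\lambda_j/10$, as required.

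If step $j$ is free, let $H$ count the hidden values. Jensen's inequality gives
$$\mathbb EH\ge be^{-T/(20b)}\ge b\rho_j^{1/20}.$$
Since $H\le b$ and $a_j/b\le\rho_j\le1/K$,
$$\Pr(H\ge b_j)=\Pr(H\ge a_j)\ge\rho_j^{1/20}-\rho_j\ge\pi_j.$$

Thus the expected number of pool fields with at least $b_j$ hidden values is at least $n\pi_j/2$. We also have $\kappa_j\ge qL/(12h)\ge L$. Using $\mathbb E\,2^{|J|}\le e^{\kappa_j}$ and (5),
$$\Pr(|J|>3\kappa_j)\le e^{-\kappa_j}\le e^{-L}\le\pi_j/4.$$
So some $J$ with $|J|\le3\kappa_j$ leaves at least $n\pi_j/4$ such fields.

Commit the entire lists of the fields in this $J$, so that all blocked queries are rejected. The new pool consists of the fields outside $J$ with at least $b_j$ hidden values. Each keeps $b_j$ of those values. This establishes (6).

*The last round.* Choose one listed pair in each pool field $f$, and let $A_f$ be the set of last-round queries containing it. Put $d=\lfloor k/2\rfloor-1$.

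No $A_f$ can lie in the union of at most $d$ others. If it did, we could commit the pairs of those other fields and then either commit the pair of $f$ or not. The two targets would have at most $k$ relevant fields and identical answers in all rounds.

We now apply Bassalygo's bound (see [8]). Suppose a family has more members than points, and no member lies in the union of at most $d$ others. Then there are at least $(d+1)(d+2)/2$ points. Indeed, some member has no private point, so it has at least $d+1$ points. Delete it and its points, and induct on $d$.

By (7) the bound applies, and it gives $t\ge(k^2-1)/8$. This contradicts $t=kT/480\le k^2/480$. Hence $Q_r>kT_r/960$. ∎

## V. Related work

The model and the bound that we improve are due to Vernaza et al. [1]. Caulfield and Seshia [9] learn products from one positive example by learning each component separately, which takes at least one query per field. Martínez et al. [10] locate faulty interactions using known safe values, which play the role of our seed.

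For $q=2$, the problem is combinatorial group testing. Hwang [4] gave a nearly optimal adaptive algorithm, and Bar-Noy et al. [5] used doubling to handle an unknown number of defectives. The query count of Theorem 1 alone follows from such algorithms: process the values in turn, test known relevant fields individually, and group-test the rest. We regard this as folklore. The contribution of Theorem 1 is to attain that count in few rounds.

The closest results on rounds are the optimal two-stage algorithms of De Bonis, Gąsieniec and Vaccaro [2] and of Eppstein, Goodrich and Hirschberg [3]. They give our upper bound for $r=2$. Under (4), Theorem 3 shows that applying them value by value is optimal in two rounds, and Theorem 2 quantifies the gain from each further round.

For unknown $k$ and binary fields, Damaschke and Sheikh Muhammad [11] show that $O(\log k)$ stages suffice for a nearly optimal number of tests. They also show that deterministic algorithms need $\Omega(\log k/\log\log k)$ stages. Some dependence on $k$ in the round bound of Theorem 1 is therefore unavoidable.

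Several of our tools are established ones. A union bound over answer patterns is the usual existence argument for dispersers, whose connection with selectors appears in [12]. Hiding items by a correlation inequality is used in [6] and [13], and our last round uses Bassalygo's bound [8]. What we add is the amortization by mass, the analysis of a field across rounds, and an adversary that trades pool size against list size. The last two lead to the same quantity $T_r$.

## VI. Evaluation of the trade-off

Our evaluation is analytic; we report no experiments. Let $W$ be the inverse of $y\mapsto ye^y$ on $[0,\infty)$. Write $W^{(i)}$ for its $i$-fold iterate, with $W^{(0)}(L)=L$. For fixed $i$, $W^{(i)}(L)$ is asymptotic to the $i$-fold natural logarithm of $L$.

*Corollary 1:* Under (4), the following hold with absolute constants.

| Regime | Order of $Q_r$ |
|---|---|
| $r=2$ | $kqL$ |
| $r=3$ | $k(L\sqrt q+q\log L)$ |
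| $q\ln q\le L$, any $r\ge2$ | $kL\left(1+\dfrac{q^{1/(r-1)}}{r-1}\right)$ |
| $q\ge L^2$, any $r\ge2$ | $kq\max\{1,W^{(r-2)}(L)\}$ |

*Proof:* The first and third rows follow from Theorem 3 and Lemma 2(b). For the others, we prove
$$mW^{(h-1)}(L)\le T_r\le\max\{m+L,\ L\sqrt m,\ mW^{(h-1)}(L)\}.\tag{8}$$
Write $y_j=T/a_j$. This sequence is nondecreasing, and step $j$ is free exactly when $y_j\ge y_{j-1}e^{y_{j-1}}$.

For the lower bound, take $T=mW^{(h-1)}(L)$. We may assume $T\ge L$, since $T_r\ge L$. Take $h-1$ free steps with equality, reaching $y_{h-1}=L$, and then set $a_h=1$. The last step has price at most $L$.

For the upper bound, consider a schedule of price at most $L$. A paid last step has price at least $y_{h-1}$. A free last step requires $y_{h-1}\le\ln m$. In both cases $y_{h-1}\le L$.

If all earlier steps are free, then $T/m=y_0\le W^{(h-1)}(L)$. If an earlier step $j$ is paid, then
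$$L\ge y_j=y_{j-1}T/\lambda_j\ge T^2/(mL),$$
so $T\le L\sqrt m$. This proves (8). It gives the fourth row directly, and the second when combined with Lemma 2(b). ∎

We can also identify how many rounds are needed to match unrestricted adaptivity.

*Corollary 2:* Assume (4), and let $R$ be as in Section I. Then $O(R)$ rounds suffice for $O(k(q+L))$ queries. For every constant $B$, a deterministic algorithm using at most $Bk(q+L)$ queries needs $\Omega_B(R)$ rounds.

*Proof:* Consider $T\ge2(m+L)$ and a schedule of price at most $L$. A free step has $y_j\ge e^{y_{j-1}}$ and requires $y_{j-1}\le\ln m$. Since $y_0\ge2$, there are $O(\log^*q)$ free steps.

Suppose there are $p\ge1$ paid steps. Their ratios have product at least $1/m$, so AM–GM gives $L\ge pTm^{-1/p}$. Thus
$$p\ln\bigl(2p(1+m/L)\bigr)\le\ln m.$$
If $q/L\ge\ln q$, this directly gives $p=O(R)$. Otherwise it gives $p=O(1+\ln q/\ln(2+\ln q))$, which is again $O(R)$. Hence $T_r\le2(m+L)$ once $r$ exceeds a constant multiple of $R$, and Theorem 2 applies.

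Conversely, suppose that $r$ rounds suffice for $Bk(q+L)$ queries. We may assume that $r\ge2$ and that $q$ is large. Theorem 3 gives $T_r\le B'(q+L)$, where $B'$ depends only on $B$. By Lemma 2(b),
$$\ln m\le h\ln\bigl(B'h(1+q/L)\bigr).$$
Whether $h\le\ln q$ or $h>\ln q$, it follows that $h=\Omega_B(\ln q/\ln(2+\ln q+q/L))$.

If $q\le L$, this term dominates $\log^*q$ up to a constant. If $q>L$, then (8) gives $W^{(h-1)}(L)\le4B'$, so $\log^*L=O_B(h)$. Since $L\ge\ln q$, we also obtain $\log^*q=O_B(h)$. ∎

For a concrete comparison, take $k=\lfloor\sqrt N\rfloor$ and $q=\Theta(\log N)$. The bound for HPSL is $O(k\log^2N)$ queries in $\Theta(\log N)$ rounds. With $k$ known, the optimal count is $\Theta(k\log^2N)$ in two rounds and $\Theta(k\log^{3/2}N)$ in three. Reaching $O(k\log N)$ queries takes $\Theta(\log\log N/\log\log\log N)$ rounds.

## VII. Conclusions

A product set can be learned from one positive example with an optimal order of queries in $O(\log k+\log\log N)$ rounds, without knowing the number of relevant fields. When a bound $k$ is known and $qL\le k\le N/q^2$, the deterministic cost of $r\ge2$ rounds is $\Theta(kT_r)$. Additional rounds reduce the overhead through roots of $q$ when fields have few values, and through iterated logarithms when they have many.

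We leave open the trade-off outside this range, the trade-off for randomized algorithms that may err, and explicit query designs with practical constants.
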